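\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bf The Necessity of Potentials and Shared Constraints\\ in Multi-leader Multi-follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulkarni and Shanbhag showed that a multi-leader multi-follower game with a nonempty compact feasible set has an equilibrium, whatever the followers, if the leaders' objectives admit a potential and every leader shares the equilibrium constraints of every rival. We ask how much of these two hypotheses is needed. We answer the question when the followers' decision includes a charge to each leader, under a regularity condition that holds automatically if charges enter linearly. Given objectives and a given pattern of sharing yield an equilibrium for all followers if and only if every coalition contains a group whose constraints the coalition shares and whose preferences admit a potential that ignores the rest of the coalition. For leaders that are strongly connected by strategic influence, all $N(N-1)$ shared constraints are therefore necessary, and so is an exact potential, up to increasing transformations of the objectives. For leaders that interact only through the followers, exactly half of the constraints are needed. Apart from a two-dimensional case, the same condition governs local equilibria and Nash B-stationary points, and in the strongly connected case it is already forced by single followers solving linear programs with costs affine in the leaders' strategies. We also prove a converse to the quasi-potential existence theorem, and apply the results to Cournot leaders.
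\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about games among several Stackelberg leaders, and the conditions under which an equilibrium can be guaranteed without knowledge of the followers. A leader in such a game chooses a strategy together with a conjecture about the equilibrium of the followers. Its feasible set is typically nonconvex, and Pang and Fukushima~\cite{PF} showed that two leaders with linear objectives may have no equilibrium.

Kulkarni and Shanbhag~\cite{KS} found an existence theorem that uses no structure of the followers' problem. It rests on two hypotheses. First, a deviating leader must keep the conjectures of all its rivals valid, which adds $N(N-1)$ equilibrium constraints to a game with $N$ leaders. Second, the objectives must admit a potential. The first hypothesis changes the model, and the second is destroyed by small perturbations. One would like to weaken both, which leads to the following question.
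\begin{quote}
\emph{For which objectives, and which choices of the constraints to be shared, does an equilibrium exist for all followers?}
\end{quote}
We study it when the followers determine a physical outcome, on which the objectives may depend in any Lipschitz manner, and a monetary charge to each leader. A system operator that sets a dispatch and side payments is an example. Our results are the following.
\begin{enumerate}
\item[(i)] We give a necessary and sufficient condition (Theorem~\ref{thm:main}). It arranges the leaders in tiers. Each tier has its own potential, and its constraints are shared within the tier and by all later tiers. Sufficiency extends the theorem of~\cite{KS} to certain games that have neither a potential nor a shared constraint. Necessity is the main part. Although equilibrium is an ordinal notion and the objectives need not be linear in the charges, existence for all followers produces a cardinal, additive potential.
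\item[(ii)] We show that the condition cannot be avoided by weakening the solution concept or by simplifying the followers. If at most one leader has a scalar strategy, it is also necessary for local Nash equilibria and Nash B-stationary points. If there is no first tier, and the leaders have at least three variables in total, then one follower solving a linear program over a fixed polytope, with costs affine in the leaders' strategies, removes all global equilibria (Theorem~\ref{thm:lp}).
\item[(iii)] We deduce that the theorem of~\cite{KS} is best possible for strongly connected leaders, up to increasing transformations of the objectives. For leaders that interact only through the followers, it uses exactly twice as many shared constraints as are needed. We also show that the quasi-potential condition of~\cite{KS2} for the conventional formulation is necessary when the leaders bear a common charge.
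\end{enumerate}

Section~\ref{sec:background} contains the formulation and reviews earlier work. The characterization is proved in Section~\ref{sec:existence}, and linear programming followers are treated in Section~\ref{sec:lp}. Section~\ref{sec:consequences} gives consequences and a Cournot example, and Section~\ref{sec:conclusions} concludes.

\section{Multi-leader multi-follower games: formulation and background}\label{sec:background}

\subsection{Formulation with partially shared constraints}

The set of leaders is $\N=\{1,\dots,N\}$, with $N\ge2$. Leader $i$ chooses $x_i$ in a compact convex set $X_i\subset\R^{m_i}$ with nonempty interior, where $m_i\ge1$. On $X=\prod_iX_i$ we use the norm $\|x\|=\sum_i\|x_i\|$. All other unmarked norms are Euclidean.

A decision of the followers is a triple $y=(u,t,\lambda)$. The outcome $u$ lies in a fixed nonempty compact convex subset $U$ of a Euclidean space. The vector $t=(t^1,\dots,t^N)\in\R^N$ lists the charges to the leaders. The remaining variables $\lambda\in\R^q$, $q\ge0$, do not enter the leaders' objectives, which are
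\[
\varphi_i(x,y)=\psi_i(x,u,t^i),\qquad i\in\N .
\]
We make two standing assumptions.
\begin{enumerate}
\item[(A1)] Each $\psi_i$ is $\ell$-Lipschitz on $X\times U\times\R$ for the sum norm, and $\psi_i(x,u,s')-\psi_i(x,u,s)\ge s'-s$ whenever $s'\ge s$.
\end{enumerate}
Put $Z_i=X_i\times U$. By (A1), for fixed $x^{-i}$ the level sets of $\psi_i$ in $Z_i\times\R$ are graphs of Lipschitz functions on $Z_i$. We call them the \emph{indifference surfaces} of leader $i$. They determine how it ranks the triples $(x_i,u,s)$.
\begin{enumerate}
\item[(A2)] Let $i\ne j$ and fix the strategies of the other $N-2$ leaders. As $x_j$ ranges over $X_j$, either all indifference surfaces of leader $i$ stay the same, or none does.
\end{enumerate}
The objectives are \emph{quasilinear} if $\psi_i=f_i(x,u)+s$. In that case both assumptions hold for arbitrary Lipschitz functions $f_i$, since the indifference surfaces are translates of one another. The second alternative in (A2) also holds whenever a marginal rate of substitution of leader $i$ against its charge is strictly monotone in a component of $x_j$.

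The followers are described by a \emph{response map}, that is, a set-valued map $S$ from $X$ to $U\times\R^N\times\R^q$ with nonempty values and compact graph. Every response map is the solution map of a variational inequality with continuous data, as in~\cite{KS}: take the whole space as the feasible set, and $\dist((x,y),\operatorname{graph}S)$ times a fixed nonzero vector as the mapping. We call $S$ a \emph{convex follower} if $q=0$, its values are convex, and it is Lipschitz in the Hausdorff metric. It is then the solution map of one follower minimizing the smooth convex function $y\mapsto\dist(y,S(x))^2$.

A \emph{sharing pattern} is a tuple $D=(D_1,\dots,D_N)$ with $D_i\subseteq\N\setminus\{i\}$. In the game $\E^D(S)$, leader $i$ chooses its strategy $x_i$ and its conjecture $y_i=(u_i,t_i,\lambda_i)$ by solving
\[
\boxed{\quad
\mathrm{L}^D_i(x^{-i},y^{-i})\qquad
\begin{array}{ll}
\underset{x_i,\,y_i}{\text{minimize}} & \varphi_i(x,y_i)\\[4pt]
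\text{subject to} & x_i\in X_i,\quad y_i\in S(x),\\
& y_j\in S(x),\quad j\in D_i .
\end{array}\quad}
\]
The choice $D_i=\emptyset$ for all $i$ is the conventional formulation. The choice $D_i=\N\setminus\{i\}$ for all $i$, which we call \emph{full sharing}, is the game $\E^{\rm ae}$ of~\cite{KS}. For every $D$, the feasible profiles form the compact set
\[
\F=\{(x,y_1,\dots,y_N)\mid x\in X,\ y_i\in S(x)\text{ for all }i\}.
\]

\begin{definition}[Equilibria]
A point of $\F$ is an \emph{equilibrium} if, for each $i$, the pair $(x_i,y_i)$ is a global minimizer of $\mathrm L_i^D(x^{-i},y^{-i})$. It is a \emph{local Nash equilibrium} if each pair is a local minimizer. For continuously differentiable objectives, it is a \emph{Nash B-stationary point} if no leader's objective has a negative derivative in a direction of the Bouligand tangent cone to its feasible set.
\end{definition}

Each of these properties implies the next.

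\subsection{Earlier work}

\paragraph{Existence for multi-leader games:} Apart from~\cite{KS}, the closest result is the quasi-potential theorem of~\cite{KS2}, recalled in Section~\ref{sec:quasi}. It also allows arbitrary followers. Other results use a particular follower model~\cite{Sherali,HST}, use potential structure at one or both levels~\cite{Steffensen}, or pass to a penalized game~\cite{HOF}. For general games with a shared constraint, existence without a potential is known for convex objectives when the constraint is jointly convex~\cite{Rosen}, or is playerwise convex and satisfies a constraint qualification~\cite{JK}. We know of no converse to the theorems of~\cite{KS,KS2}, and no study of patterns between no sharing and full sharing.

\paragraph{Necessity of potentials in other classes:} Converse theorems are known for congestion games~\cite{Kukushkin,HK} and for cost sharing games~\cite{GMW}. The answer of Gopalakrishnan, Marden and Wierman~\cite{GMW} involves weights and an ordered partition of the players, as ours does. Those results vary the resources and action sets of a structured game. Here the objectives are fixed and the followers vary.

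\paragraph{Cycles and additive representations:} The use of closed paths to test for a potential is due to Monderer and Shapley~\cite{MS}; see~\cite{VN} for ordinal potentials. Ewerhart~\cite{Ewerhart} used small improvement cycles to obtain necessary conditions on cross-derivatives at an equilibrium of a game with a generalized ordinal potential. Our conclusion is global and needs no smoothness. The idea of extracting an additive scale from closure properties of indifference sets goes back to Debreu~\cite{Debreu}. The group that we use for this purpose is a discrete analogue of the holonomy group of a connection.

\subsection{Preliminaries}

\subsubsection{Potential groups}

A \emph{subgame} consists of a nonempty coalition $J\subseteq\N$ and fixed strategies for the leaders outside $J$. The members whose constraints are shared by the whole coalition form the set
\[
J^D=\{j\in J\mid j\in D_i\text{ for all }i\in J\setminus\{j\}\}.
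\]

\begin{definition}[Potential group]\label{def:group}
A nonempty set $I\subseteq J$ is a \emph{potential group} of a subgame if there are continuous functions $\pi$ on $\prod_{i\in I}X_i$ and $h_i$ on $Z_i\times\R$ with the following property. For every $i\in I$ and every $x^{-i}$ in the subgame, the functions
\begin{equation}\label{eq:group}
\psi_i(x,u,s)\qquad\text{and}\qquad \pi(x_I)+h_i(x_i,u,s)
\end{equation}
rank the triples $(x_i,u,s)$ in the same way. The group is \emph{weighted} if there are constants $w_i>0$ such that $w_i\psi_i-\pi-h_i$ does not depend on $(x_i,u,s)$.
\end{definition}

In other words, increasing transformations of the objectives, which may depend on $x^{-i}$, give the members of $I$ the exact potential $\pi+\sum_{i\in I}h_i$, and this potential ignores the rest of $J$. Every exact potential in the sense of~\cite{KS} has this additive form, with $I=\N$. Indeed $\varphi_j$ does not involve $y_i$ for $j\ne i$, so the increments of the potential in $y_i$ do not depend on $(x_j,y_j)$.

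The condition that answers our question is the following.
\begin{enumerate}
\item[(P)] \emph{Every subgame, with coalition $J$, has a potential group contained in $J^D$.}
\end{enumerate}

\subsubsection{Two facts about groups}

A closed connected subgroup of $\R^n$ is a linear subspace. We also use H\"older's theorem~\cite[Section 2.2]{Navas}. Let $G$ be a group of increasing homeomorphisms of $\R$ that acts \emph{freely}, meaning that only the identity has a fixed point. Then there is a homomorphism $\tau:G\to(\R,+)$ such that $\tau(g)<\tau(g')$ whenever $g(0)<g'(0)$.

If $G$ is also transitive, the formula $\eta(g(0))=\tau(g)$ defines a strictly increasing function on $\R$. Its image is an uncountable, hence dense, subgroup of $\R$. So $\eta$ has no jumps and is a homeomorphism of $\R$. In the coordinate $\eta$, the group $G$ consists of all translations.

\section{Necessary and sufficient conditions for existence}\label{sec:existence}

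Section~\ref{sec:motivation} illustrates the obstruction to existence, and Section~\ref{sec:suff} shows that (P) is sufficient. Section~\ref{sec:potential} constructs a potential when the obstruction is absent. Section~\ref{sec:nonexistence} constructs a follower without equilibria when it is present.

\subsection{Motivation: a nearly potential game}\label{sec:motivation}

\begin{example}\label{ex:three}
Let $N=3$, $X_i=[0,1]$ and $\psi_i=x_i^2+\sum_{j\ne i}b_{ij}x_ix_j+s$. Take $b_{12}=1+\varepsilon$ with $0<\varepsilon\le1$, and all other $b_{ij}=1$. The game in $x$ is strongly monotone, and any two leaders form a weighted potential game.

Starting from $x=0$, let $i$ raise its strategy, let $j$ do so, let $i$ return, and let $j$ return. This traces a rectangle, of area $a$ say. The two moves of $i$ change its cost by $-b_{ij}a$ in total, and those of $j$ change its cost by $b_{ji}a$. Now trace rectangles for $(i,j)=(1,2),(2,3),(3,1)$, with areas $a$, $(1+\varepsilon/3)a$ and $(1+2\varepsilon/3)a$. Every leader's own moves then change its cost by $-\varepsilon a/3$ in total.

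Some individual moves are unprofitable. However, a follower with several solutions can offer each leader a separate conjecture, with charges that spread the total gain over all of that leader's moves. Every move then becomes profitable. By Theorem~\ref{thm:lp} and Corollary~\ref{cor:connected} below, a linear programming follower leaves $\E^{\rm ae}$ with no equilibrium, however small $\varepsilon$ is.
\end{example}

\subsection{Existence of global equilibria}\label{sec:suff}

We apply the minimization argument of~\cite{KS} one tier at a time.

\begin{proposition}[Sufficiency]\label{prop:suff}
If {\rm(P)} holds, then $\E^D(S)$ has an equilibrium for every response map $S$.
\end{proposition}

\begin{proof}
Put $J_1=\N$ and $\F_1=\F$. At stage $r$, the pairs $(x_j,y_j)$ with $j\notin J_r$ have been fixed, and $\F_r$ is the nonempty compact set of points of $\F$ with those components. Choose a potential group $I_r\subseteq J_r^D$ of the resulting subgame, and minimize
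\[
\Pi_r(x,y)=\pi(x_{I_r})+\sum_{i\in I_r}h_i(x_i,u_i,t_i^i)
\]
over $\F_r$. Fix the pairs of the leaders in $I_r$ at their values in a minimizer, and put $J_{r+1}=J_r\setminus I_r$. The process ends at a point $(x^*,y^*)\in\F$. Since $\Pi_r$ involves only the leaders in $I_r$, this point minimizes $\Pi_r$ over $\F_r$ for every $r$.

Let $(x_i',y_i')$ be a feasible deviation of a leader $i\in I_r$, and put $x'=(x_i',x^{*,-i})$. Since $i\in J_1\cap\dots\cap J_r$, every other member of $I_1\cup\dots\cup I_r$ lies in $D_i$. The conjectures of these leaders therefore belong to $S(x')$. Replace the conjectures of all leaders in $J_{r+1}$ by $y_i'$. This gives a point of $\F_r$, and the replacement does not affect $\Pi_r$. So the deviation does not reduce $\Pi_r$, and by \eqref{eq:group} it does not reduce $\varphi_i$.
\end{proof}

This proof uses neither (A1) nor (A2). It applies equally to objectives in which no charges appear.

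\subsection{Construction of a potential}\label{sec:potential}

Fix a subgame with coalition $J$, and put $Z=\prod_{i\in J}Z_i$. For $z=(x_i,u_i)_{i\in J}\in Z$ we write $\psi_i(z,s)$ for $\psi_i(x,u_i,s)$.

A \emph{step} with \emph{mover} $i$ is a pair $z,z'\in Z$ that differ at most in block $i$. Its \emph{compensation map} $T=(T_j)_{j\in J}$ is defined by
\begin{equation}\label{eq:comp}
\psi_i(z',T_i(s))=\psi_i(z,s),\qquad T_j=\id\quad(j\ne i).
\end{equation}
By (A1), $T_i$ is an increasing homeomorphism of $\R$, and $T_i(s)$ is continuous in $(z,z',s)$. We call the domain of $T_j$ \emph{line $j$}.

A \emph{path} $\gamma$ is a finite sequence of consecutive steps, and $T^\gamma$ is the composition of their maps. Reversing a path inverts its map. Merging two consecutive steps of the same mover leaves the map unchanged. A \emph{loop} is a closed path. Fix $z^\circ\in Z$, and let $H$ be the group of maps $T^\gamma$ of loops based at $z^\circ$.

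\begin{definition}[Pumping]
The map $g$ of a loop \emph{pumps} a set $A\subseteq J$ if, for every $i\in A$, there is $s_i\in\R$ with $g_i(s_i)>s_i$. We then say that the loop pumps $A$ as well. The set $A$ \emph{can be pumped} if some $g\in H$ pumps it. In particular, the empty set can be pumped.
\end{definition}

Let $i,j\in J$ be distinct. An \emph{$ij$-rectangle} is a loop of four steps whose movers alternate between $i$ and $j$. Let $H^{ij}\subseteq H$ be generated by the loops that follow a path from $z^\circ$, go round an $ij$-rectangle, and retrace the path. We say that $j$ \emph{influences} $i$, written $j\to i$, if leader $i$'s ranking of the triples $(x_i,u,s)$ changes with $x_j$ somewhere in the subgame.

\begin{lemma}[Structure of $H$]\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(i)] The groups $H^{ij}$ generate $H$, and $H^{ij}$ acts trivially on all lines other than $i$ and $j$.
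\item[(ii)] For each $g\in H$ there are $g^\theta\in H$, $0\le\theta\le1$, with $g^0=\id$, $g^1=g$ and every $g_i^\theta(s)$ continuous in $(\theta,s)$. If $g\in H^{ij}$, they may be taken in $H^{ij}$.
\item[(iii)] If $j\not\to i$, then $H^{ij}$ acts trivially on line $i$.
\item[(iv)] If $j\to i$, then $H^{ij}$ acts transitively on line $i$. Moreover, for each $a\in\R$ there is a sequence of elements $e\in H^{ij}$ with $e_i(a)>a$ that converges pointwise to the identity on every line.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Exchanging the order of two consecutive moves by $i\ne j$ in a loop multiplies its map by an element of $H^{ij}$. By such exchanges we can bring the moves of each leader together. Merging them then leaves a constant loop. The second assertion follows from \eqref{eq:comp}.

(ii) Apply $z\mapsto z^\circ+\theta(z-z^\circ)$ to the loop. This operation preserves steps, movers and rectangles.

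(iii) In an $ij$-rectangle, leader $i$ makes a move and then reverses it under the same indifference surfaces. The two compensations cancel.

(iv) By (A2), there is $z\in Z$ such that, with the leaders other than $i,j$ held at $z$, no indifference surface of $i$ is common to all $x_j$. Let $s\in\R$, and consider the surface through $(z_i,s)$ at the strategy $x_j$ given by $z$. For some $x_j'$ the surface through $(z_i,s)$ is different, so the two graphs differ over some $z_i'$. The rectangle on $z_i,z_i'$ and $x_j,x_j'$ therefore moves $s$. Conjugating by a path from $z^\circ$ to $z$ shows that no point of line $i$ is fixed by all of $H^{ij}$. The orbits are intervals by (ii), and a finite endpoint of an orbit would be such a fixed point. Hence the action is transitive.

Now choose $g\in H^{ij}$ with $g_i(a)>a$, and let $\theta_0$ be the largest $\theta$ with $g^\theta_i(a)=a$. For $\theta>\theta_0$, the element $(g^{\theta_0})^{-1}g^\theta$ raises $a$ on line $i$. It tends pointwise to the identity as $\theta\downarrow\theta_0$.
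\end{proof}

The next lemma passes a gain from one leader to another along an arc of influence.

\begin{lemma}[Spreading a gain]\label{lem:spread}
Let $A\subseteq J$, $g\in H$ and $s\in\R^A$ satisfy $g_i(s_i)\ge s_i$ for all $i\in A$. Let $E\subseteq A$ be the set where equality holds. If every member of $E$ can be reached from $J\setminus E$ in the influence digraph, then $A$ can be pumped.
\end{lemma}

\begin{proof}
If $E\ne\emptyset$, there is an arc $j\to i$ with $j\notin E$ and $i\in E$. By Lemma~\ref{lem:structure}(iv), choose $e\in H^{ij}$ with $e_i(s_i)>s_i$ and, if $j\in A$, with $e_j(g_j(s_j))>s_j$. Replacing $g$ by $eg$ removes $i$ from $E$ and preserves the hypotheses. Repeat until $E$ is empty.
\end{proof}

\begin{theorem}[Absence of pumps and existence of a potential]\label{thm:alt}
If $A\subseteq J$ cannot be pumped, then $A$ contains a potential group of the subgame. For quasilinear objectives, it contains a weighted one.
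\end{theorem}

\begin{proof}
\emph{Step 1: choice of the group.} Call a strongly connected component of the influence digraph a \emph{source} if no arc enters it. We claim that some source contained in $A$ cannot be pumped.

Suppose otherwise. For each source $I\subseteq A$, write an element that pumps $I$ as a product of elements of the groups $H^{ij}$. Delete the factors with $\{i,j\}\not\subseteq I$. By Lemma~\ref{lem:structure}(i) and (iii), these act trivially on the lines of $I$. What remains pumps $I$ and is trivial on all other lines. The product $g$ of the resulting elements pumps every source contained in $A$ and is trivial on the remaining lines. Every leader can be reached from a source, and that source either lies in $A$ or has a member outside $A$. So Lemma~\ref{lem:spread} applies to $g$, and $A$ can be pumped. This contradiction proves the claim.

Fix a source $I\subseteq A$ that cannot be pumped. For $g\in H$ and $i\in I$ we have
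\begin{equation}\label{eq:rigid}
g\text{ has a fixed point on every line of }I\setminus\{i\}\quad\Longrightarrow\quad g_i=\id .
\end{equation}
Otherwise $g$ or $g^{-1}$ would raise a point of line $i$. Since $I$ is strongly connected, Lemma~\ref{lem:spread} would then show that $I$ can be pumped.

\smallskip
\emph{Step 2: a scale for each leader.} We find increasing homeomorphisms $\eta_i$ of $\R$ and homomorphisms $\tau_i:H\to\R$ such that
\begin{equation}\label{eq:translation}
\eta_i(g_i(s))=\eta_i(s)+\tau_i(g),\qquad g\in H,\ i\in I,\ s\in\R .
\end{equation}
If $I=\{i\}$, then by \eqref{eq:rigid} we may take $\eta_i=\id$ and $\tau_i=0$.

Otherwise, given $i\in I$, choose $j\in I$ with $j\to i$. Suppose $g\in H^{ij}$ has a fixed point on line $i$. Then \eqref{eq:rigid} gives first $g_j=\id$ and then $g_i=\id$. Thus the group induced by $H^{ij}$ on line $i$ acts freely. It is transitive by Lemma~\ref{lem:structure}(iv). H\"older's theorem provides a coordinate $\eta_i$ in which it consists of all translations.

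Let $k\in J\setminus\{i,j\}$. The commutator of an element of $H^{ij}$ and an element of $H^{ik}$ is trivial on every line other than $i$. By \eqref{eq:rigid}, it is trivial on line $i$ too. In the coordinate $\eta_i$, every element of $H^{ik}$ therefore commutes with all translations, and so is itself a translation. Lemma~\ref{lem:structure}(i) now gives \eqref{eq:translation}.

\smallskip
\emph{Step 3: weights.} The image of $H$ under $(\tau_i)_{i\in I}$ is a subgroup of $\R^I$, and it is path-connected by Lemma~\ref{lem:structure}(ii). Its closure is therefore a linear subspace. This subspace misses the open positive orthant, because $I$ cannot be pumped. By separation, there is a nonzero $w\in\R^I_+$ with
\begin{equation}\label{eq:weights}
\sum_{i\in I}w_i\tau_i(g)=0\qquad\text{for all }g\in H .
\end{equation}
Suppose $w_i>0$ and $j\to i$. Applying \eqref{eq:weights} to an element $g\in H^{ij}$ with $\tau_i(g)\ne0$ shows that $w_j>0$. By strong connectivity, all the weights are positive.

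\smallskip
\emph{Step 4: the potential.} For $z\in Z$ and $s\in\R^I$, choose a path $\alpha$ from $z$ to $z^\circ$ and put
\[
\Pi(z,s)=\sum_{i\in I}w_i\,\eta_i\big(T_i^\alpha(s_i)\big).
\]
By \eqref{eq:translation} and \eqref{eq:weights}, the value does not depend on $\alpha$. Letting the leaders move once each, in a fixed order, shows that $\Pi$ is continuous. It is strictly increasing in each $s_i$.

Consider a step from $z$ to $z'$ with mover $i$ and map $T$. If $i\notin I$, then $\Pi(z,s)=\Pi(z',s)$. So $\Pi$ does not involve the leaders outside $I$. If $i\in I$, then $\Pi(z,s)=\Pi(z',(T_i(s_i),s^{-i}))$. Consequently both differences
\begin{equation}\label{eq:sign}
\Pi(z',(s_i',s^{-i}))-\Pi(z,s)\qquad\text{and}\qquad\psi_i(z',s_i')-\psi_i(z,s_i)
\end{equation}
have the sign of $s_i'-T_i(s_i)$.

It remains to put $\Pi$ in additive form. Given $i\in I$, choose $\alpha$ so that leader $i$ moves only once, and last. The $i$th summand of $\Pi$ is then a continuous function $h_i(z_i,s_i)$. The other summands do not involve $(u_i,s_i)$, since no rival's objective does. This holds for every $i\in I$. Hence $\Pi-\sum_{i\in I}h_i$ is a function $\pi(x_I)$, and \eqref{eq:sign} shows that $I$ is a potential group.

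For quasilinear objectives all compensation maps are translations, so we may take $\eta_i=\id$. The first difference in \eqref{eq:sign} is then $w_i$ times the second, and the group is weighted.
\end{proof}

\subsection{Nonexistence of global, local and stationary equilibria}\label{sec:nonexistence}

Suppose that $J^D$ can be pumped in some subgame. Then $|J|\ge2$, since for a singleton $J^D=J$ and $H$ is trivial. We first put the loop in general position, and then attach charges to it.

\begin{lemma}[Loops in general position]\label{lem:general}
The set $J^D$ is pumped by a loop with the following properties.
\begin{enumerate}
\item[(i)] The members of $J$ move in a fixed cyclic order for $r\ge3$ rounds. For each $j\in J$, the $r$ values taken by $x_j$ are distinct, and no three are collinear if $m_j\ge2$. The $r|J|$ profiles $x$ on the loop are distinct.
\item[(ii)] Replace every step by a simple arc with the same endpoints in the mover's set $X_i$. The resulting closed curve in $X$ is simple if $|J|\ge3$. It is also simple if $|J|=2$ and, for one of the two leaders, each arc avoids that leader's other $r-2$ values.
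\end{enumerate}
\end{lemma}

\begin{proof}
Number the members of $J$ as $1,\dots,d$. Inserting steps that change nothing makes them move in cyclic order for $r\ge3$ rounds. In round $\rho$, counted modulo $r$, leader $i$ moves from its value number $\rho$ to its value number $\rho+1$. During this step, a leader $k<i$ is at value $\rho+1$, and a leader $k>i$ is at value $\rho$. Any choice of $r$ values in each $Z_j$ defines such a loop, and pumping survives small perturbations of these values. A generic perturbation gives the stated properties of the values. A profile on the loop then determines the round and the position within it. This proves (i).

For (ii), two arcs of the same mover are disjoint, because the value of any other member of $J$ determines the round. Two arcs of different movers have at most one point in common. Suppose that the arc of $i$ in round $\rho$ meets the arc of $j>i$ in round $\rho'$. A third member $k$ forces $\rho=\rho'+1$ if $i<k<j$, and $\rho=\rho'$ otherwise. For $d\ge3$, it follows that either $j=i+1$ and $\rho=\rho'$, or $(i,j)=(1,d)$ and $\rho=\rho'+1$. For $d=2$, the avoidance hypothesis gives $\rho\in\{\rho',\rho'+1\}$. In every case the two arcs are consecutive, and they meet only at their common endpoint.
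\end{proof}

\begin{lemma}[Charges along a loop]\label{lem:charges}
Let $z^0,\dots,z^n=z^0$ be a loop that pumps $J^D$ and in which every member of $J$ moves. There are $s^0,\dots,s^n=s^0$ in $\R^J$ such that, at each step $k$ with mover $i$,
\begin{equation}\label{eq:cycle}
\psi_i(z^k,s_i^k)<\psi_i(z^{k-1},s_i^{k-1}),\qquad s_j^k<s_j^{k-1}\quad(j\in J\cap D_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $T^k$ be the map of step $k$. Whenever \eqref{eq:cycle} imposes a condition on leader $j$ at step $k$, the condition is $s_j^k<T_j^k(s_j^{k-1})$.

For $j\in J^D$, start from a point $s_j^0$ that the loop raises. Put $s_j^k=T^k_j(s_j^{k-1})-\varepsilon$ for $0<k<n$. For small $\varepsilon>0$, continuity gives $s_j^0<T^n_j(s_j^{n-1})$, which is the last condition.

For $j\in J\setminus J^D$, some step has a mover $i\ne j$ with $j\notin D_i$, and this step imposes no condition on $j$. Start immediately after it, with any value, and use the same recursion around the rest of the loop.
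\end{proof}

\begin{proposition}[A convex follower without equilibria]\label{prop:none}
If $J^D$ can be pumped in some subgame, there is a convex follower $S$ for which $\E^D(S)$ has no equilibrium. If in addition $\sum_{j\in J}m_j\ge3$, then $S$ can be chosen so that there is no local Nash equilibrium and, for continuously differentiable objectives, no Nash B-stationary point.
\end{proposition}

\begin{proof}
Take the loop of Lemma~\ref{lem:general} with the charges of Lemma~\ref{lem:charges}. For $j\notin J$, give $u_j$ and $s_j$ arbitrary constant values.

For the first assertion, let $C\subset X$ be the finite set of profiles on the loop. They are distinct, so $u_j$ and $s_j$ are functions on $C$.

For the second assertion, let $C$ be the closed polygon through these profiles. It is simple by Lemma~\ref{lem:general}(ii). Along an edge with mover $i$, interpolate $z$ and the charges $s_j$, $j\ne i$, affinely. Define $s_i$ so that $\psi_i(z,s_i)$ is affine along the edge. By (A1), these functions are Lipschitz on each edge. They are Lipschitz on $C$, because consecutive edges run in different blocks and all other pairs of edges are disjoint.

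In either case, extend the functions to Lipschitz maps $u_j:X\to U$ and $s_j:X\to\R$. For $u_j$, extend each coordinate and project onto $U$. Let $\kappa$ be a common Lipschitz constant, put $M=(\ell+2)\kappa+\ell+1$, and define
\[
v_j(x,u)=s_j(x)+(\ell+1)\|u-u_j(x)\|+M\dist(x,C).
\]
With $B=1+\max_{j,x,u}v_j(x,u)$, let
\[
S_j(x)=\{(u,t)\mid u\in U,\ v_j(x,u)\le t^j\le B,\ t^k=B\text{ for }k\ne j\},
\qquad S(x)=\conv\bigcup_{j\in\N}S_j(x).
\]
Each $v_j$ is Lipschitz, and convex in $u$. So $S$ is a convex follower.

Let $\hat y_i(x)=(\hat u,\hat t)$ be the point of $S_i(x)$ with $\hat u=u_i(x)$ and $\hat t^{\,i}=v_i(x,\hat u)$. The concave function $(u,t)\mapsto t^i-v_i(x,u)$ is nonnegative on $S_i(x)$ and is at least $1$ on $S_j(x)$ for $j\ne i$. It is therefore nonnegative on $S(x)$ and vanishes only within $S_i(x)$. It follows that
\begin{equation}\label{eq:sharp}
t^i-\hat t^{\,i}>\ell\|u-\hat u\|\qquad\text{for all }(u,t)\in S(x)\setminus\{\hat y_i(x)\}.
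\end{equation}
We now find a profitable deviation from every point of $\F$.

\smallskip
\emph{Case 1: $y_i\ne\hat y_i(x)$ for some $i$.} Leader $i$ keeps $x_i$ and moves its conjecture $(u,t)$ a fraction $\theta$ of the way to $\hat y_i(x)$. This is feasible. By (A1), its objective falls by at least $\theta(t^i-\hat t^{\,i}-\ell\|u-\hat u\|)$, which is positive by \eqref{eq:sharp}.

\smallskip
\emph{Case 2: $y_j=\hat y_j(x)$ for all $j$, and $x\notin C$.} Choose a nearest point $c\in C$ and a leader $i$ with $x_i\ne c_i$. Let $x'$ result from moving $x_i$ a distance $\delta\le\|x_i-c_i\|$ towards $c_i$. Then $\dist(x',C)\le\dist(x,C)-\delta$, so
\[
v_j(x',u)\le v_j(x,u)-(\ell+1)\delta\qquad\text{for all }j\text{ and }u.
\]
All conjectures remain valid, and leader $i$ can lower its conjectured charge by $(\ell+1)\delta$. Its objective falls by at least $\delta$.

\smallskip
\emph{Case 3: $y_j=\hat y_j(x)$ for all $j$, and $x\in C$.} Let $i$ be the mover of the step leading forward from $x$. Let $x'$ be the end of this step or, when $C$ is the polygon, any point further along the edge. For $j\in D_i$, we have $u_j(x')=u_j(x)$ and $s_j(x')\le s_j(x)$. Hence $y_j\in S_j(x')$. The deviation $(x_i',\hat y_i(x'))$ is therefore feasible, and it is profitable by \eqref{eq:cycle}.

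\smallskip
Thus there is no equilibrium. When $C$ is the polygon, each case gives a Lipschitz curve of feasible deviations that starts at $(x_i,y_i)$. Along it, $\varphi_i$ falls by at least a positive constant times the parameter. So there is no local Nash equilibrium. The difference quotients of the curve at its initial point are bounded, and any limit point of them is a tangent direction with negative derivative. So there is no Nash B-stationary point either.
\end{proof}

\begin{theorem}[Existence for all followers]\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent for any sharing pattern $D$.
\begin{enumerate}
\item[(i)] $\E^D(S)$ has an equilibrium for every response map $S$.
\item[(ii)] $\E^D(S)$ has an equilibrium for every convex follower $S$.
\item[(iii)] Every subgame, with coalition $J$, has a potential group contained in $J^D$.
\end{enumerate}
For quasilinear objectives, the groups in {\rm(iii)} may be taken to be weighted. If at most one leader has $m_i=1$, then ``equilibrium'' in {\rm(i)} and {\rm(ii)} may be replaced by ``local Nash equilibrium'' or, for continuously differentiable objectives, by ``Nash B-stationary point''.
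\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} shows that (iii) implies (i), and (i) implies (ii). Under (ii), Proposition~\ref{prop:none} shows that $J^D$ cannot be pumped in any subgame. Theorem~\ref{thm:alt} then gives (iii), with weighted groups in the quasilinear case. If at most one $m_i$ equals $1$, every coalition with two or more members has $\sum_{j\in J}m_j\ge3$. The second assertion of Proposition~\ref{prop:none} then gives the same conclusion from the weaker notions of equilibrium.
\end{proof}

\section{Followers that solve linear programs}\label{sec:lp}

One might hope that a potential becomes unnecessary for the simplest followers. A \emph{linear follower} is a response map of the form
\[
S(x)=\operatorname*{argmax}_{y\in K}\ c(x)^\top y,
\]
where $K\subset U\times\R^N\times\R^q$ is a fixed polytope and $c$ is affine. This is the usual form of the follower in bilevel pricing. The regions on which its decisions are optimal must fit together as the cells of a polyhedral subdivision, so the preceding construction is not available.

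We use instead a variant of the Delaunay subdivision, obtained by the standard lifting to a paraboloid~\cite{ES}. Property (iii) below is the greedy routing property of such subdivisions; compare~\cite{BM}.

\begin{lemma}[Cells]\label{lem:cells}
Let $V\subset\R^m$ be finite and nonempty. There is a finite family of polyhedra $\sigma$, called cells, that covers $\R^m$, together with affine functions $\omega_\sigma$, such that:
\begin{enumerate}
\item[(i)] $\omega_\sigma(\xi)=\max_{\sigma'}\omega_{\sigma'}(\xi)$ if and only if $\xi\in\sigma$.
\item[(ii)] Every point lies in a smallest cell, and every cell contains a point of $V$. The singleton cells are the points of $V$. A cell that is a segment meets $V$ exactly in its endpoints.
\item[(iii)] For distinct $v,v'\in V$, there is $v''\in V$ such that $[v,v'']$ is a cell and $\|v''-v'\|<\|v-v'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Lambda>2\max_{v\in V}\|v\|_\infty$ and put
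\[
Q=\conv\{(v,\|v\|^2)\mid v\in V\}+\{(\xi,h)\mid h\ge\Lambda\|\xi\|_1\}.
\]
This pointed polyhedron is the epigraph of a finite convex function on $\R^m$. Let the cells be the projections of its nonempty proper faces. Each such face is exposed by a nonvertical hyperplane, which we take as the graph of $\omega_\sigma$. This gives (i).

Every vertex of $Q$ is a lifted point of $V$. For $v'\in V$, the affine function $h-2v'^\top\xi+\|v'\|^2$ equals $\|v-v'\|^2$ at the lift of $v$. It increases strictly along every nonzero recession direction of $Q$. So the lift of $v'$ is its unique minimizer, and is a vertex. Since faces are closed under intersection and each nonempty face contains a vertex, (ii) follows. From any other vertex, some edge of $Q$ strictly decreases this function. Such an edge is bounded, which proves (iii).
\end{proof}

\begin{theorem}[A linear follower without equilibria]\label{thm:lp}
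Let {\rm(A1)} and {\rm(A2)} hold, and let $\sum_im_i\ge3$. Suppose that the full game, with coalition $\N$, has no potential group contained in $\N^D$. Then $\E^D(S)$ has no equilibrium for some linear follower $S$.
\end{theorem}

\begin{proof}
\emph{Step 1: a cycle of edges.} By Theorem~\ref{thm:alt}, $\N^D$ can be pumped. Take the loop of Lemma~\ref{lem:general}, and let $V_i\subset X_i$ consist of the $r$ values of $x_i$.

If $N=2$, choose a leader $i$ with $m_i\ge2$ and enlarge its set $V_i$ as follows. Let $\varepsilon>0$ be smaller than the distance from the segment of each of its steps to its other $r-2$ values. Add points that divide these segments into pieces shorter than $\varepsilon$.

Apply Lemma~\ref{lem:cells} to each $V_i$. By (iii), the cells that are segments form a connected graph on $V_i$. For the leader just chosen, consecutive division points $v,v'$ are joined by a path that stays within distance $\varepsilon$ of $v'$. So the endpoints of each of its steps are joined by a simple path that avoids its other values.

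Replace every step of the loop by a simple path in the mover's graph, using these particular paths for the chosen leader. Let the mover's $u_i$ change on the last edge of the path. The map of the loop is unchanged. By Lemma~\ref{lem:general}(ii), the profiles now form a simple cycle in the Cartesian product graph on $V=\prod_iV_i$. Attach charges to this loop by Lemma~\ref{lem:charges}. Then $u_j(x)$ and $s_j(x)$ are defined at all vertices $x$ of the cycle.

\smallskip
\emph{Step 2: extension to all vertices.} Put $B=1+\ell(\diam X+\diam U)$. By (A1), lowering a leader's charge by $B$ or more outweighs any change of $(x,u)$.

Give each $x\in V$ a neighbor $x^+$. On the cycle it is the next vertex. Off the cycle it is a neighbor closer to the cycle in the graph, and we define recursively $u_j(x)=u_j(x^+)$ and $s_j(x)=s_j(x^+)+B$ for all $j$. Let $i(x)$ be the block in which $x$ and $x^+$ differ. For every $x\in V$, with $i=i(x)$, we have
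\begin{align}
&\psi_i(x^+,u_i(x^+),s_i(x^+))<\psi_i(x,u_i(x),s_i(x)),\label{eq:lp1}\\
&u_j(x^+)=u_j(x),\quad s_j(x^+)<s_j(x)\qquad(j\in D_i).\label{eq:lp2}
\end{align}

\emph{Step 3: the follower.} For a product $\sigma=\prod_i\sigma_i$ of cells, put $\omega_\sigma(x)=\sum_i\omega_{\sigma_i}(x_i)$. Let $\nu(\sigma)$ be the number of factors that are not singletons. Fix $\bar u\in U$, and put $B_0=B+\max_{j\in\N,\,x\in V}s_j(x)$. The follower has finitely many actions $a$, each with a product cell $\sigma(a)$ and an outcome $(u_a,t_a)$.
\begin{itemize}
\item For each product cell $\sigma$ there is a \emph{default action} with cell $\sigma$. It has $u_a=\bar u$ and charges every leader $B_0+B\nu(\sigma)$.
\item For each $x\in V$ and $j\in\N$ there is an action $a(x,j)$. Its cell is $[x,x^+]$ if $j\in D_{i(x)}$, and $\{x\}$ otherwise. It has $u_a=u_j(x)$. It charges leader $j$ the amount $s_j(x)$, and every other leader $B_0+BN$.
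\end{itemize}
The follower solves
\[
\boxed{\quad
\mathrm F(x)\qquad
\begin{array}{ll}
\underset{u,\,t,\,\lambda}{\text{maximize}} & \sum_a\omega_{\sigma(a)}(x)\,\lambda_a\\[4pt]
\text{subject to} & (u,t)=\sum_a\lambda_a(u_a,t_a),\quad\sum_a\lambda_a=1,\quad\lambda\ge0 .
\end{array}\quad}
\]
Call an action $a$ \emph{available} at $x$ if $x\in\sigma(a)$. By Lemma~\ref{lem:cells}(i), $S(x)$ consists of the mixtures of the actions available at $x$.

\smallskip
\emph{Step 4: there is no equilibrium with $x\notin V$.} Let $\sigma$ be the smallest product cell containing $x$, and choose $i$ with $x_i\notin V_i$. The cell of every available action contains $\sigma$. No action $a(x',i)$ is available, because the $i$th factor of its cell is a point of $V_i$. So leader $i$ is charged at least $B_0+B\nu(\sigma)$.

Let leader $i$ move to a point $v\in\sigma_i\cap V_i$. The profile stays in $\sigma$, so all conjectures remain valid. Leader $i$ can now conjecture the default action of the cell $\{v\}\times\prod_{j\ne i}\sigma_j$. This lowers its charge by at least $B$, and the deviation is profitable.

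\smallskip
\emph{Step 5: there is no equilibrium with $x\in V$.} For each leader $j$, every available action $a\ne a(x,j)$ satisfies
\begin{equation}\label{eq:lp3}
t_a^j-s_j(x)>\ell\|u_a-u_j(x)\| .
\end{equation}
Indeed, if $a=a(x',j)$ with $x'\ne x$, then $(x')^+=x$ and $j\in D_{i(x')}$, so \eqref{eq:lp2} applies. In all other cases $t_a^j\ge B_0$.

By convexity of the norm, \eqref{eq:lp3} also holds for the outcome of every mixture in $S(x)$ other than the pure action $a(x,j)$. By (A1), this action is the unique best conjecture of leader $j$ at $x$. At an equilibrium, every leader $j$ must therefore conjecture $a(x,j)$.

Let $i=i(x)$. For $j\in D_i$, the action $a(x,j)$ is still available at $x^+$. Leader $i$ can thus move to $x_i^+$ and conjecture $a(x^+,i)$. This is profitable by \eqref{eq:lp1}.
\end{proof}

\section{Consequences and an example}\label{sec:consequences}

\subsection{Which constraints must be shared}

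Call the objectives and the pattern $D$ \emph{universally solvable} if $\E^D(S)$ has an equilibrium for every response map $S$.

\begin{corollary}[Converse of the shared-constraint theorem]\label{cor:connected}
Suppose that the influence digraph of the full game is strongly connected. Then universal solvability holds if and only if sharing is full and $\N$ is a potential group. For quasilinear objectives, it holds if and only if sharing is full and the objectives admit a weighted potential.

If $\sum_im_i\ge3$, these conditions are necessary even for the existence of a local Nash equilibrium for every convex follower. They are also necessary for the existence of an equilibrium for every linear follower.
\end{corollary}

\begin{proof}
By \eqref{eq:group}, no leader outside a potential group influences a member of it. So the only possible potential group of the full game is $\N$, and $\N\subseteq\N^D$ means that sharing is full. Conversely, under full sharing $J^D=J$ for every coalition $J$. If $\N$ is a potential group, restricting $\pi$ shows that $J$ is one in each of its subgames. Now apply Theorem~\ref{thm:main}. The last two assertions follow from Theorem~\ref{thm:alt} and Proposition~\ref{prop:none} with $J=\N$, and from Theorem~\ref{thm:lp}.
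\end{proof}

\begin{corollary}[Leaders coupled only through the followers]\label{cor:independent}
Suppose that each $\psi_i$ is independent of $x^{-i}$. Then universal solvability holds if and only if the leaders can be numbered so that $D_i\supseteq\{1,\dots,i-1\}$ for all $i$. The least possible number of shared constraints is $N(N-1)/2$.
\end{corollary}

\begin{proof}
Every singleton is a potential group, so (P) says that $J^D\ne\emptyset$ for every coalition $J$. Given the numbering, the first member of $J$ lies in $J^D$. Conversely, start with $J=\N$, give the next number to a member of $J^D$, delete it from $J$, and repeat.
\end{proof}

\begin{remark}
The objectives in the example of Pang and Fukushima~\cite{PF} are independent of the rival's strategy. Kulkarni and Shanbhag~\cite{KS} restore existence there by adding two constraints. Proposition~\ref{prop:suff}, which does not require charges, shows that either one suffices.
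\end{remark}

For bilinear interactions, the characterization becomes a finite test.

\begin{corollary}[Bilinear interactions]\label{cor:bilinear}
Let $\psi_i=f_i(x_i,u)+\sum_{j\ne i}x_i^\top Q_{ij}x_j+s$. For $i\ne j$, draw an arc from $j$ to $i$ if $Q_{ij}\ne0$ or $i\notin D_j$. Universal solvability holds if and only if every strongly connected component $K$ of this digraph satisfies $K^D=K$ and admits weights $w_i>0$ with
\[
w_iQ_{ij}=w_jQ_{ji}^\top\qquad\text{for all distinct }i,j\in K .
\]
\end{corollary}

\begin{proof}
For necessity, Theorem~\ref{thm:main} gives a weighted potential group $I\subseteq K^D$ in a subgame with coalition $K$. No arc enters $I$ from $K\setminus I$, so $I=K$. The changes of the potential around each rectangle sum to zero, which gives the displayed equations.

For sufficiency, let $J$ be a coalition. Among the components that meet $J$, choose one, $K$, that cannot be reached from the others. No arc enters $I=K\cap J$ from $J\setminus I$. Hence $I\subseteq J^D$, and $I$ is a weighted potential group with $h_i=w_i(f_i+s)$ and $\pi=\sum_{i,j\in I,\,i<j}w_ix_i^\top Q_{ij}x_j$.
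\end{proof}

\subsection{The conventional formulation with a common charge}\label{sec:quasi}

With separate charges the conventional formulation is never universally solvable, because $\N^D=\emptyset$. In this subsection only, let the followers set a single charge $t\in\R$. The objectives are $\varphi_i=f_i(x,u)+t$, with $f_i$ Lipschitz.

Following~\cite{KS2}, the game is \emph{quasi-potential} if $f_i(x,u)=\phi_i(x)+h(x,u)$, where $h$ is common to all leaders and $(\phi_i)_{i\in\N}$ has an exact potential $\pi$. By~\cite[Proposition 3.2]{KS2}, a minimizer of $\pi+h+t$ over the graph of $S$ then gives an equilibrium of the conventional formulation. A simpler form of our construction proves the converse.

\begin{proposition}[Converse of the quasi-potential theorem]\label{prop:quasi}
If the conventional formulation has an equilibrium for every single-valued Lipschitz map $S:X\to U\times\R$, then the game is quasi-potential.
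\end{proposition}

\begin{proof}
Take a rectangle $x^0,\dots,x^4=x^0$ in $X$ with four distinct corners and movers $(i_1,\dots,i_4)=(i,j,i,j)$. For arbitrary $u^0,\dots,u^4=u^0$ in $U$, put
\[
\Sigma=\sum_{k=1}^4\big[f_{i_k}(x^k,u^k)-f_{i_k}(x^{k-1},u^{k-1})\big].
\]
Suppose $\Sigma\ne0$. Reversing the rectangle if necessary, we may assume $\Sigma<0$. Choose charges at the corners so that each step changes the mover's objective by $\Sigma/4$. Extend the data from the set $C$ of corners to Lipschitz maps $u:X\to U$ and $t:X\to\R$, and put
\[
S(x)=\big(u(x),\ t(x)+M\dist(x,C)\big).
\]
No corner is an equilibrium. For large $M$ no other profile is, since moving one block towards a nearest corner is profitable. This contradicts the hypothesis, so $\Sigma=0$ always.

The variable $u^0$ enters $\Sigma$ only through $f_j(x^0,u^0)-f_i(x^0,u^0)$. Since $x^0$ is arbitrary, $f_j-f_i$ does not depend on $u$. Fix $\bar u\in U$. Then $f_i=\phi_i+h$, with $\phi_i(x)=f_i(x,\bar u)$ and $h(x,u)=f_1(x,u)-f_1(x,\bar u)$. Taking every $u^k=\bar u$ shows that the movers' changes in $(\phi_i)$ sum to zero around every rectangle. This is the criterion of Monderer and Shapley for an exact potential~\cite[Theorem 2.8]{MS}.
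\end{proof}

\subsection{An example: Cournot leaders}

\begin{example}
Consider the leaders of the hierarchical Cournot game of~\cite{Sherali,KS}, with lump-sum charges added. Leader $i$ produces $x_i\in[0,k_i]$ and the followers produce $u\in[0,k_0]$ in total, where all capacities are positive. The objectives are
\[
\psi_i(x,u,s)=c_i(x_i)-x_i\,p\Big(\sum_jx_j+u\Big)+s .
\]
The costs $c_i$ and the price function $p$ are twice continuously differentiable, and $p'<0$. We claim that universal solvability holds if and only if sharing is full and $p$ is affine on $[0,k_0+\dots+k_N]$.

The gain of leader $i$ from producing $x_i>0$ rather than $0$ depends on every $x_j$. So every leader influences every other, and Corollary~\ref{cor:connected} applies. A weighted potential requires the weighted cross-derivatives of $\varphi_i$ and $\varphi_j$ with respect to $(u_i,x_j)$ to agree. Since $\varphi_j$ does not involve $u_i$, this means $w_ix_ip''=0$, and $p$ is affine. Conversely, for $p(Q)=a-bQ$, Definition~\ref{def:group} holds with
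\[
\pi(x)=b\sum_{i<j}x_ix_j,\qquad h_i(x_i,u,s)=c_i(x_i)-x_i(a-bx_i-bu)+s .
\]

In particular, let $N\ge3$. If $p$ is not affine, or if even one of the $N(N-1)$ shared constraints is dropped, then some linear follower leaves these leaders without an equilibrium. Under the same hypothesis, some convex follower leaves them without a Nash B-stationary point.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have determined when the shared-constraint approach guarantees an equilibrium independently of the followers, for followers that may charge the leaders separately. The guarantee holds exactly when the leaders fall into tiers of potential games, with the constraints of each tier shared within it and by all later tiers. For strongly connected leaders there is only one tier, and both hypotheses of Kulkarni and Shanbhag are necessary, the potential up to increasing transformations.

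The followers in our counterexamples are built from the objectives, so the results do not exclude equilibria for a particular follower, such as a Cournot fringe. Theorem~\ref{thm:main} characterizes the existence of global equilibria in all dimensions. We have not determined whether the dimension restrictions in the statements on local equilibria and on linear followers can be removed, nor whether linear followers alone force the condition on later tiers.

\end{document}
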